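\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mv}[1]{\textbf{\textit{mv-#1}}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\C}{\mathcal C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\s}[1]{\mathsf{#1}}

\title{Defining Possibility from Necessity\\ in Many-Valued Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite chain of truth values with arbitrary truth-table connectives,
necessity and possibility are in general independent. Karniel and Kaminski
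determined the negation that makes them De Morgan duals. We ask when
possibility can be defined from necessity by any formula at all, and we
settle the decidability of this question for each of their seven logics.
Given finitely many truth tables, the question is decidable for the
many-valued counterparts of K, D, K4, and S5. In the first three, a
definition never needs nested modalities. For the counterparts of T, S4,
and B (the logic of symmetric models) the question is undecidable, although
the logics themselves are decidable. This holds for every sufficiently large
fixed number of truth values, even when all connectives but one are suitably
fixed. For T and S4, decidability is restored if the minimum is among the
connectives.
\end{abstract}

\section{Introduction}

In classical modal logic, $\Diamond p$ is an abbreviation of
$\neg\Box\neg p$. In a many-valued modal logic, where $\Box$ is an infimum
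and $\Diamond$ is a supremum, the existence of such an abbreviation depends
on the propositional connectives.

In this paper we ask whether one can tell from the truth tables if
$\Diamond$ can be eliminated from the language. The answer depends on the
accessibility relation. There is an algorithm for transitive relations and
one for equivalence relations, but there is none for preorders.

We work in the framework of Karniel and Kaminski~\cite{KK}. For any finite
chain of truth values and any connectives, they axiomatize the logics
\mv{K}, \mv{D}, \mv{T}, \mv{K4}, \mv{S4}, \mv{B}, and \mv{S5}, with both
modalities primitive, and prove them decidable. In~\cite[Section~6]{KK} they
show that a unary connective yields both De Morgan laws in \mv{K} exactly
when it reverses the chain. Definitions of other shapes are not considered
there.

In~\cite{BEGR}, modal logics over finite residuated lattices are developed
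for $\Box$ alone, with $\Diamond$ available in the involutive case.
In~\cite{VEG}, the two modalities are shown to be interdefinable over a
finite residuated chain with all truth constants. Thus an involutive negation
is not necessary.

In~\cite{Rata}, the expressibility problem for two-valued S4 is proved
undecidable. In that problem the primitive operations are arbitrary modal
formulas, so modalities can be built into them.

In the recent survey~\cite{BCGM}, this general setting is contrasted with
that of \emph{simple} fragments, whose primitives are Boolean functions and
some of $\Box$ and $\Diamond$. For simple fragments, Post's classification of
Boolean clones leads to decidability and dichotomy theorems.

Our question concerns the many-valued simple fragments and the single target
$\Diamond p$. We show that it is decidable for \mv{K}, \mv{D}, \mv{K4}, and
\mv{S5}, and that, with sufficiently many truth values, it is undecidable for
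\mv{T}, \mv{S4}, and \mv{B}. We know of no earlier undecidability result for
definability from $\Box$ and truth functions alone. The main difficulty is
that a truth table cannot see whether its argument begins with a box, so a
formula may omit boxes, or insert them, anywhere. In \mv{K} this freedom
makes the problem decidable. Over reflexive models, and over symmetric ones,
we construct connectives that force an unbounded sequence of nested boxes to
be present.

Section~\ref{s:def} contains the definitions and the two main theorems. The
decidable cases are treated in Section~\ref{s:dec}. Section~\ref{s:sorts}
replaces formulas by sorted terms, and Section~\ref{s:red} gives the part of
the reduction that is common to the undecidable cases. The reduction is
completed for \mv{T} and \mv{S4} in Section~\ref{s:refl}, and for \mv{B} in
Section~\ref{s:sym}.

Our constructions use many truth values, and we do not determine the least
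number that gives undecidability. We also leave open whether the minimum
restores decidability for \mv{B}.

\section{Definability of possibility}
\label{s:def}

Let $V$ be a chain of $n\ge2$ truth values and let $\C$ be a finite set of
connectives, that is, of operations on $V$. One propositional variable $p$
will suffice.\footnote{Other variables in a definition of $\Diamond p$ can be
replaced by $p$.} A \emph{model} consists of a nonempty set of worlds, a
binary relation $R$ on it, and a value $p(u)\in V$ for each world $u$. We say
that $u$ \emph{sees} $v$ if $uRv$. Connectives are evaluated world by world,
and
\[
(\Box\varphi)(u)=\inf\{\varphi(v):uRv\},\qquad
(\Diamond\varphi)(u)=\sup\{\varphi(v):uRv\}.
\]
The empty infimum is the greatest element of $V$, and the empty supremum is
the least one.

The models of \mv{K} are all models. Those of \mv{D}, \mv{T}, \mv{K4}, and
\mv{B} are the serial, reflexive, transitive, and symmetric models,
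respectively. For \mv{S4} the relation is a preorder, and for \mv{S5} it is
an equivalence. Below, $\bL$ is one of these seven logics.

\begin{definition}
A \emph{$\Box$-formula} is a formula built from $p$ by means of $\Box$ and
the connectives in $\C$. We say that $\Diamond$ is \emph{definable from $\C$
in $\bL$} if some $\Box$-formula has the same value as $\Diamond p$ at every
world of every model of $\bL$.
\end{definition}

By the completeness theorems of~\cite[Sections~2--4]{KK}, $\varphi$ defines
$\Diamond$ exactly when the labelled sequents
$(\Diamond p,k)\rightarrow(\varphi,k)$, $k=1,\dots,n$, are derivable in
$\bL$. For a given $\varphi$ this is decidable, by a procedure that is
uniform in the truth tables~\cite[Section~5]{KK}.

\begin{example}[cf.~\cite{VEG}]
Let $\C$ consist of the minimum $\wedge$, all constants, and the G\"odel
implication: $x\supset y$ is the greatest value if $x\le y$, and is $y$
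otherwise. For a constant $v$, the formula $\Box(p\supset v)$ equals
$\Diamond p\supset v$. Hence
\[
\bigwedge_{v\in V}\bigl(\Box(p\supset v)\supset v\bigr)
\]
defines $\Diamond$ in \mv{K}. For $n\ge3$, the negation that reverses $V$ is
not a composition of these connectives. They respect the equivalence that
identifies the two greatest values, and it does not.
\end{example}

\begin{example}
Let $n=2$ and let classical implication be the only connective. Then
$\Box(p\supset\Box p)\supset p$ defines $\Diamond$ in \mv{S5}. It is true
where $p$ is true, and if $p$ is false at $u$, then $\Box p$ is false at all
successors of $u$. In \mv{S4} there is no definition. Indeed, take a
one-point reflexive model in which $p$ is false, and add a successor that
sees only itself and makes $p$ true. All $\Box$-formulas are true at the new
world, so their values at the old one do not change.
\end{example}

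\begin{theorem}
\label{t:dec}
Suppose that $\bL$ is \mv{K}, \mv{D}, or \mv{K4}, or that $\bL$ is \mv{T} or
\mv{S4} and $\C$ contains the binary minimum.
\begin{itemize}
\item[$(i)$] If $\Diamond$ is definable from $\C$ in $\bL$, then it is
definable without nested boxes.
\item[$(ii)$] In these cases, and for \mv{S5} with arbitrary $\C$, it is
decidable, given $n$ and $\C$, whether $\Diamond$ is definable.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{t:undec}
Let $\bL$ be \mv{T}, \mv{S4}, or \mv{B}. For every sufficiently large $n$
there is a finite set $\C_0$ of $n$-valued connectives such that the set of
truth tables
\[
\{h:\ \Diamond\text{ is definable from }\C_0\cup\{h\}\text{ in }\bL\}
\]
is $\Sigma^0_1$-complete, and hence undecidable.
\end{theorem}

\begin{remark}
Some lower bound on $n$ is needed. Definability depends only on the clone
generated by $\C$ and persists in larger clones. Membership in any upward
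closed set of Boolean clones is decidable~\cite[Fact~2.9]{BCGM}. So for $n=2$
the problem is decidable in all seven logics.
\end{remark}

\section{The proof of Theorem~\ref{t:dec}}
\label{s:dec}

We begin with definitions of bounded modal depth.

\begin{lemma}
\label{l:depth}
Given $n$, $\C$, and $l$, it is decidable whether $\Diamond$ is definable in
$\bL$ by a $\Box$-formula of modal depth at most $l$.
\end{lemma}

\begin{proof}
For each $k$, the $k$-ary compositions of the connectives form a computable
finite set of functions. The unary ones represent all $\Box$-formulas of
depth $0$. If $\psi_1,\dots,\psi_k$ represent those of depth at most $l$,
then each one of depth at most $l+1$ is equivalent to
$t(p,\Box\psi_1,\dots,\Box\psi_k)$ for some composition $t$. So we can list
finitely many candidates and test each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dec}]
$(i)$ Let $\varphi$ define $\Diamond$, and write $\psi^-$ for $\psi$ with all
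boxes erased. Given a world $u$ of a model of $\bL$, let
$X=\{p(v):uRv\}$. Form a new model whose root has the value $p(u)$ and sees,
for each $x\in X$, a world that has the value $x$ and sees only itself. At
these latter worlds every $\psi$ agrees with $\psi^-$.

For \mv{K}, \mv{D}, and \mv{K4}, the new model is a model of $\bL$. Let
$\varphi'$ result from $\varphi$ by replacing each outermost subformula
$\Box\psi$ with $\Box\psi^-$. Then $\varphi'(u)$ is the value of $\varphi$ at
the root, which is $\sup X=(\Diamond p)(u)$.

For \mv{T} and \mv{S4}, let the root also see itself. This gives a preorder,
and $\Diamond p$ is still $\sup X$ at the root, because $p(u)\in X$. Let the
translation $'$ fix $p$, commute with the connectives, and satisfy
$(\Box\psi)'=\psi'\wedge\Box\psi^-$. By induction, $\psi'(u)$ is the value of
$\psi$ at the root. In both cases $\varphi'$ defines $\Diamond$ and has no
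nested boxes.

$(ii)$ By $(i)$ and Lemma~\ref{l:depth}, only \mv{S5} remains. There a
formula denotes a function $F$ of the pair $(p(u),X)$, all pairs $(x,X)$ with
$x\in X\subseteq V$ occur, and $(\Box F)(x,X)=\min_{y\in X}F(y,X)$. There are
finitely many such functions. We close the function $(x,X)\mapsto x$ under
$\C$ and $\Box$, and check whether $(x,X)\mapsto\max X$ is obtained.
\end{proof}

Lemma~\ref{l:depth} also gives the following consequence of
Theorem~\ref{t:undec}.

\begin{corollary}
In the setting of Theorem~\ref{t:undec}, no computable function of $h$ bounds
the least modal depth of a definition of $\Diamond$, where one exists.
\end{corollary}

\section{Sorted terms}
\label{s:sorts}

A \emph{sorted system} consists of finitely many disjoint nonempty finite
chains, called \emph{sorts}, and finitely many operations, each from a
product of sorts to a sort. One sort $P$ is distinguished, and its least
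element is denoted by $0$. A \emph{plain model} is a serial model in which
$p$ takes values in $P$.

\emph{Terms} are defined as follows. Both $p$ and $0$ are terms of sort $P$.
An operation may be applied to terms of the appropriate sorts. If $t$ is a
term, then $\Box t$ is a term of the same sort, and so is $\Diamond t$,
\emph{provided that this sort is not $P$}. Terms are evaluated in plain
models, each modality being computed in the order of its sort.

\begin{lemma}
\label{l:sorts}
For every sorted system and every sufficiently large $n$, there are an
$n$-element chain $V$ with initial segment $P$ and a set $\C$ of connectives
on $V$ with the following properties.
\begin{itemize}
\item[$(i)$] A $\Box$-formula that takes a value in $P$ somewhere in a plain
model coincides, in all plain models, with one term of sort $P$.
\item[$(ii)$] Let $\theta=h(\Box t_1,t_2,\dots,t_k)$ be a term of sort $P$,
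where $h$ is an operation, and suppose that $\theta$ contains neither
$\Diamond$ nor $0$. If $\theta$ equals $\Diamond p$ in all reflexive
(symmetric) plain models, then $\Diamond$ is definable from $\C$ in \mv{T}
(respectively, in \mv{B}).
\end{itemize}
The bound on $n$ depends only on the sorts. The set $\C$ consists of three
connectives that, like $V$, depend only on $n$ and the sorts, together with
one effectively obtained connective for each operation.
\end{lemma}

\begin{proof}
Let $B$ be the concatenation of the sorts other than $P$, let $B'$ be a chain
of the same size, and let $D$ be any finite, possibly empty, chain. Let $V$
be the concatenation
\[
P<B<D<B'<\{\top\}.
\]
Extend each operation to $V$ by giving it the value $0$ whenever an argument
is outside its prescribed sort. Add the following connectives.
\begin{itemize}
\item $\nu$ maps $P$ to $\top$, maps $\top$ to $0$, and reverses the chain
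$B\cup D\cup B'$.
\item $\mathrm{ret}(x)$ is $x$ if $x\in P$, and is $0$ otherwise.
\item $\mathrm{sel}(y,z)$ is $y$ if $z\in P$, and is $z$ otherwise.
\end{itemize}

$(i)$ We show by induction that each $\Box$-formula coincides, in all plain
models at once, with a term, with $\nu(t)$ for a term $t$ not of sort $P$, or
with $\top$. For these three forms, membership of the value in a given sort
depends neither on the model nor on the world. Therefore an extended
operation yields a term or $0$, $\mathrm{ret}$ yields its argument or $0$,
and $\mathrm{sel}$ yields one of its arguments. The three forms are clearly
closed under $\nu$. They are closed under $\Box$, because
$\Box\nu(t)=\nu(\Diamond t)$.

$(ii)$ Let $\theta'$ result from $\theta$ by substituting $\mathrm{ret}(p)$
for $p$. We claim that $\mathrm{sel}(\theta',\nu\Box\nu p)$ defines
$\Diamond$. Since $\nu$ is antitone, $\nu\Box\nu p$ equals $\Diamond p$ where
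$\Diamond p\notin P$, and equals $0$ elsewhere. So it suffices to show that
$\theta'(u)=(\Diamond p)(u)$ whenever the latter is in $P$.

If $u$ has no successors, then the first argument of $h$ is $\top$, and both
values are $0$. In a reflexive or symmetric model, no world sees such a
world. Deleting all of them and replacing $p$ with $\mathrm{ret}(p)$
therefore gives a plain model. Hence, if $u$ has successors, then
$\theta'(u)=(\Diamond\,\mathrm{ret}(p))(u)$. This is $(\Diamond p)(u)$,
because all successors of $u$ have values in $P$.
\end{proof}

\section{The reduction from the halting problem}
\label{s:red}

Fix a Turing machine, with one tape infinite to the right, whose halting
problem is $\Sigma^0_1$-complete. Write its configurations as words over an
alphabet $\Gamma$, padded with any number of blanks $\circ$. An input is
given by its initial configuration $\gamma_1\cdots\gamma_m$, where no
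$\gamma_r$ is $\circ$. Consider the following relations between nonempty
words of equal length:
\begin{align*}
\s{Id}&=\{(x,x):x\in\Gamma^+\},&
\s{Halt}&=\{(x,x):x\text{ is a halting configuration}\},\\
\s{Blank}&=\{(x,x):x\in\{\circ\}^+\},&
\s{Step}&=\{(x,y):\text{configuration $x$ yields $y$ in one step}\},\\
\s{Shift}_\gamma&=\{(x\circ,\gamma x):x\in\Gamma^*\}\quad(\gamma\in\Gamma).
\end{align*}
Each is a regular language over $\Gamma\times\Gamma$. So there is one finite
nondeterministic automaton, with an initial state $s_0$ that no transition
enters, in which each of these relations $\rho$ names a state. The paths from
$s_0$ to that state read exactly the pairs in $\rho$.

Split each transition in two by a new state, and let the second half read
$(\bullet,\bullet)$, where $\bullet$ is a new letter. Put
$\Sigma=\Gamma\cup\{\bullet\}$. Give the old states the \emph{colour} $a$ and
the new states the colour $b$. From now on, a \emph{path} $\pi$ is a path
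from $s_0$ in this automaton, and $\pi^1,\pi^2\in\Sigma^*$ are the two words
that it reads. Colours alternate along a path, and neither word has two equal
adjacent letters.

A \emph{certificate} for the input is a sequence of paths
$\pi_0,\dots,\pi_{2N}$ that end, in this order, in the states
\begin{equation}
\label{e:states}
\s{Halt},\
\underbrace{\s{Id},\s{Step},\dots,\s{Id},\s{Step}}_{\text{zero or more pairs}},\
\s{Id},\s{Shift}_{\gamma_1},\dots,\s{Id},\s{Shift}_{\gamma_m},\
\s{Id},\s{Blank}
\end{equation}
and satisfy
\begin{equation}
\label{e:words}
\pi^1_{2r}=\pi^1_{2r+1},\qquad \pi^2_{2r+1}=\pi^2_{2r+2}\qquad(0\le r<N).
\end{equation}
The machine halts on the input if and only if there is a certificate. Indeed,
let $x_r$ be $\pi^1_{2r}$ with the letters $\bullet$ deleted. The conditions
say that $x_0$ is halting and that $(x_r,x_{r-1})$ is in the relation in
which $\pi_{2r}$ ends. Thus the $\s{Step}$ pairs run a computation backwards.
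The remaining pairs check that the word so reached is
$\gamma_1\cdots\gamma_m$ followed by blanks.

We shall build a sorted system in which a copy of $\Diamond p$ is freely
available. An operation $h$ converts this copy to $P$, but spoils one value
unless it is shown a certificate. A path is presented to $h$ as a term with
two bits, each saying that one of its words can be read along a walk in the
model. A third component, the signal, exposes terms that imitate a path while
omitting boxes or replacing $p$.

The sorts and operations are as follows.
\begin{itemize}
\item $P$ is the chain
\[
0<\text{the letters of }\Sigma<\#_1<\#_2<a<b<c<c'<d<e.
\]
We call $\#_1$ and $\#_2$ \emph{markers}. Put $\overline{c'}=c$, and
$\bar x=x$ for $x\ne c'$.

\item $P^\op$ is a copy of $P$ with the reverse order, and
$\iota:P\to P^\op$ is the copying map. We use the same names for the elements
of both sorts. Thus $\Box\iota(p)$ is a copy of $\Diamond p$.

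\item For $i\in\{a,b\}$, the sort $S_i$ is a copy of
$\s{over}<\s{yes}<\s{no}<\s{under}$, and $\iota_i:P\to S_i$ is given by
\[
\iota_i(x)=
\begin{cases}
\s{over}&\text{if }x>c,\\
\s{yes}&\text{if }x=i,\\
\s{no}&\text{if }x=c,\\
\s{under}&\text{otherwise.}
\end{cases}
\]
We write $\sigma_i$ for $\Box\iota_i(p)$.

\item $E$ is the chain $1<2<3$. The operation $\eta:P\to E$ maps $\#_1$ to
$1$, $\#_2$ to $2$, and all other values to $3$.

\item For each state $s$ there are sorts $K_s$ and $J_s$. Their elements are
triples (first bit, second bit, signal), ordered lexicographically, with true
below false. Their operations are named $g_0$, $f_s$, and $g_\tau$, where
$\tau$ is a transition. The signals and the exact types are given in
Sections~\ref{s:refl} and~\ref{s:sym}, but the bits are treated alike in
both. The $j$th bit of $g_0(x)$ is true if and only if $x=\#_j$. The
operation $f_s$ copies the bits of its first argument. If $\tau$ reads
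$(\beta_1,\beta_2)$, then the $j$th bit of $g_\tau(k,x)$ is true if and only
if that of $k$ is true and $x=\beta_j$.
\end{itemize}

One more sort is needed to compare unboundedly many paths. The \emph{record}
of a sequence of triples $k_0,\dots,k_{2N}$ consists of the first bit of
$k_{2N}$ and the truth values of four statements:
\begin{itemize}
\item[(R1)] $k_{2r}$ and $k_{2r+1}$ have the same first bit, for all $r<N$;
\item[(R2)] $k_{2r+1}$ and $k_{2r+2}$ have the same second bit, for all $r<N$;
\item[(R3)] no triple has the signal $\s{err}$;
\item[(R4)] every triple has the signal $\s{tok}$.
\end{itemize}
When two triples are appended to a sequence, the new record is a function of
these triples and the old record. The sort $A$ consists of the pairs (guard,
record), ordered lexicographically. The guards are
$\s{low}<\s{mid}<\s{high}$, and the records are ordered arbitrarily. For
$\ell\in P^\op$, let $\delta(\ell)$ be $\s{mid}$ if $\bar\ell=c$, $\s{low}$
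if $\ell\in\{0,d\}$, and $\s{high}$ otherwise. There are two operations into
$A$,
\[
\mathrm{start}:P^\op\times K_{\s{Halt}}\to A,\qquad
\mathrm{link}:P^\op\times A\times K_{\s{Id}}\times K_{\s{Step}}\to A.
\]
The value $\mathrm{start}(\ell,k)$ has the guard $\delta(\ell)$ and the
record of the one-element sequence $k$. The value
$\mathrm{link}(\ell,\alpha,k,k')$ has the record of $\alpha$ extended by
$k,k'$. Its guard is $\delta(\ell)$, except that $\s{mid}$ is replaced with
$\s{low}$ if the guard of $\alpha$ is not $\s{mid}$.

The last operation, and the only one that depends on the input, is
\[
h(\ell,\mu_a,\mu_b,z,\alpha,k_1,\dots,k_{2m+2})\in P.
\]
Its first five arguments are of sorts $P^\op$, $S_a$, $S_b$, $E$, and $A$.
The others are of the sorts $K_s$ for the last $2m+2$ states $s$
in~\eqref{e:states}. The arguments \emph{pass the test} if
$\mu_a,\mu_b\in\{\s{yes},\s{no}\}$, the guard of $\alpha$ is $\s{mid}$, and
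the record of $\alpha$ extended by $k_1,\dots,k_{2m+2}$ affirms
\begin{itemize}
\item (R1) in every case;
\item (R2) if $z\ge2$;
\item (R3) if $z=3$;
\item (R4) if $z=3$ and $\mu_a=\mu_b=\s{yes}$.
\end{itemize}
The value of $h$ is $c'$ if $\ell=c$ and the test fails. Otherwise it is
$\ell$.

In the rest of the paper, $U$ (with indices or primes) denotes a possibly
empty string of boxes and diamonds.

\begin{lemma}
\label{l:normal}
Let $q$ be a term of sort $P$ or $P^\op$. Either $\bar q=0$ in all plain
models, or there is a string $U$ such that $\bar q=U\bar p$ in all plain
models, the modalities of $U$ being computed in $P$.
\end{lemma}

\begin{proof}
By induction on $q$. The only operations into these sorts are $\iota$ and
$h$, and $\overline{h(\ell,\dots)}=\bar\ell$. The map $x\mapsto\bar x$ is
monotone, so it commutes with both modalities. A modality computed in $P^\op$
is the other modality computed in $P$.
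\end{proof}

In particular, such a term takes a marker as a value only in models in which
$p$ takes that marker.

Let $\mathbf M$ be the class of reflexive, or of symmetric, plain models. In
each case we shall complete the sorted system and define, for each path $\pi$
ending in $s$, a term $\kappa_\pi$ of sort $K_s$ without $\Diamond$ and $0$.
We shall also define \emph{test models} in $\mathbf M$: a model $T$, and
models $N_{j,x}$ for $j\in\{1,2\}$ and $x\in\Sigma^*$. Each $N_{j,x}$ has one
\emph{designated} world. The model $T$ has one or two, and one of them is its
\emph{main} world. By construction,
\begin{itemize}
\item $\Diamond p=c$ at all designated worlds;
\item $p$ takes the value $c'$ in no test model, and the value $\#_j$ only in
the models $N_{j,x}$.
\end{itemize}
Consequently, both bits of every term of sort $K_s$ or $J_s$ are false
throughout $T$. When working in $T$, we identify such a term with its signal.

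Call a term of sort $P$ \emph{good} if its value is $c$ at all designated
worlds. We shall verify six conditions.
\begin{itemize}
\item[(C1)] In any model in $\mathbf M$, the first bit of $\kappa_\pi(u)$
depends on $\pi$ only through $\pi^1$. If $p$ omits $\#_1$, then the second
bit depends on $\pi$ only through $\pi^2$. If $p$ omits both markers, then
the signal is never $\s{err}$, and it is $\s{tok}$ wherever
$\sigma_a=\sigma_b=\s{yes}$.

\item[(C2)] For each $\pi$ and all sufficiently large odd $l$, the following
holds in every model in $\mathbf M$. The value $\kappa_\pi(u)$ is unaffected
by changing $p$ at worlds that are not reachable from $u$ in exactly $l$
steps.

\item[(C3)] Let $\ell$ be a term of sort $P^\op$. A world of $T$ that sees a
world with $\delta(\ell)=\s{mid}$ also sees one with $\delta(\ell)=\s{low}$
and one with $\delta(\ell)=\s{high}$.

\item[(C4)] A shortest good term, if there is one, has the form
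$h(\ell,\mu_a,\mu_b,\dots)$, where $\mu_a=\mu_b=\s{yes}$ at the main world.

\item[(C5)] Let $\kappa$ be a term of sort $K_s$ whose signal is $\s{tok}$ at
the main world and is $\s{err}$ at no designated world of $T$. Then there is
a path $\pi$ ending in $s$ such that $\kappa$ and $\kappa_\pi$ have the same
bits at the designated world of every $N_{j,x}$.

\item[(C6)] If $\pi^j\ne\varpi^j$, then the $j$th bits of $\kappa_\pi$ and
$\kappa_\varpi$ differ at the designated world of some $N_{j,x}$.
\end{itemize}

\begin{proposition}
\label{p:red}
Assume \textup{(C1)--(C6)}, and let $\C$ be given by Lemma~\ref{l:sorts}.
\begin{itemize}
\item[$(i)$] If the input has a certificate, then $\Diamond$ is definable
from $\C$ in \mv{T} in the reflexive case, and in \mv{B} in the symmetric
case.
\item[$(ii)$] If some $\Box$-formula equals $\Diamond p$ in all test models,
then the input has a certificate.
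\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Let $\pi_0,\dots,\pi_{2N}$ be a certificate, and let $l$ be as in (C2)
for all of its paths. Put $\ell=\Box\iota(p)$. Using $\mathrm{start}$ and
$\mathrm{link}$, always with the first argument $\ell$, collect all but the
last $2m+2$ of the terms $\kappa_{\pi_r}$ into a term $\alpha$. Let
\[
\theta=h(\ell,\sigma_a,\sigma_b,\Box^l\eta(p),\alpha,
\kappa_{\pi_{2N-2m-1}},\dots,\kappa_{\pi_{2N}}).
\]
By Lemma~\ref{l:sorts}$(ii)$, it suffices to show that, in models in
$\mathbf M$, the test is passed at each world $u$ where $\Diamond p=c$.

At such a world $\sigma_a$ and $\sigma_b$ are $\s{yes}$ or $\s{no}$, and the
guard is $\s{mid}$. Statement (R1) follows from~\eqref{e:words} and (C1). If
$\Box^l\eta(p)\ge2$ at $u$, replace $\#_1$ with $0$ throughout the model. By
(C2), no $\kappa_{\pi_r}(u)$ changes, so (R2) follows from~\eqref{e:words}
and (C1). If $\Box^l\eta(p)=3$ at $u$, replace both markers with $0$. This
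changes neither the values $\kappa_{\pi_r}(u)$ nor $\sigma_a$ and $\sigma_b$.
So (C1) gives (R3), and it gives (R4) when that is required.

$(ii)$ By Lemma~\ref{l:sorts}$(i)$, there is a good term. By (C4), a shortest
one has the form $h(\ell,\mu_a,\mu_b,z,\alpha,\dots)$. Its arguments pass the
test at all designated worlds.

Consider a term that begins with $\mathrm{start}$ or $\mathrm{link}$ and has
the first argument $\ell'$. Its guard is $\delta(\ell')$ wherever
$\delta(\ell')\ne\s{mid}$. By (C3), applying either modality to this term
leaves no guard $\s{mid}$ in $T$. Further modalities and applications of
$\mathrm{link}$ cannot restore one. But $\alpha$ has the guard $\s{mid}$ at
the main world. Hence $\alpha$ is formed by one $\mathrm{start}$ followed by
applications of $\mathrm{link}$, with no modalities between or after them.

Thus the record examined by $h$ at any world is the record of the values, at
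that world, of terms $\kappa_0,\dots,\kappa_{2N}$ whose sorts
follow~\eqref{e:states}. There are no markers in $T$, so $z=3$ there.
Therefore (R3) holds at the designated worlds of $T$ and, by (C4), (R4) holds
at the main world. Let $\pi_r$ be the path that (C5) provides for $\kappa_r$.

Statement (R1) holds at the designated world of every $N_{1,x}$. Statement
(R2) holds at that of every $N_{2,x}$, because these models omit $\#_1$, and
so $z\ge2$ in them. By (C6), the paths $\pi_r$ satisfy~\eqref{e:words}.
\end{proof}

The set in Theorem~\ref{t:undec} is recursively enumerable, since we can test
the $\Box$-formulas one by one. Only $h$ depends on the input, and its table
is computable from the input. So Theorem~\ref{t:undec} will follow from
Proposition~\ref{p:red} once (C1)--(C6) are verified. In the reflexive case
the test models will be partial orders, so the same connectives serve for
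\mv{T} and \mv{S4}.

\section{Reflexive models and the proof of Theorem~\ref{t:undec} for
\mv{T} and \mv{S4}}
\label{s:refl}

In both $K_s$ and $J_s$ the signals are
\[
\s{err}<\s{tok}<\s{ack}<\s{nil}.
\]
With $\tau$ a transition from $s$ to $s'$, the operations have the types
\[
g_0:P\to J_{s_0},\qquad f_s:J_s\times S_a\times S_b\to K_s,\qquad
g_\tau:K_s\times P\to J_{s'}.
\]
\begin{itemize}
\item The signal of $g_0(x)$ is $\s{ack}$ if $x=a$, and $\s{nil}$ otherwise.
\item The signal of $g_\tau(k,x)$ is that of $k$, except that $\s{nil}$
becomes $\s{ack}$ if $x=a$.
\item The signal of $f_s(k,\mu_a,\mu_b)$ is given by the first rule that
applies:
\begin{itemize}
\item $\s{err}$, if $k$ has the signal $\s{err}$;
\item $\s{err}$, if $\mu_a=\s{yes}$ and $k$ has the signal $\s{nil}$;
\item $\s{tok}$, if $\mu_a=\mu_b=\s{yes}$, and either $s=s_0$ or $k$ has the
signal $\s{tok}$;
\item $\s{nil}$.
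\end{itemize}
\end{itemize}
Let $\pi$ have the states $s_0,\dots,s_t$ and the transitions
$\tau_1,\dots,\tau_t$. Put
\[
k_0=g_0(p),\qquad y_r=f_{s_r}(\Box k_r,\sigma_a,\sigma_b),\qquad
k_{r+1}=g_{\tau_{r+1}}(y_r,p),\qquad \kappa_\pi=y_t.
\]

The model $T$ has the worlds $u,u',v_a,v_b,v_c,v_\bullet,v_0$, with
$p(u)=p(u')=0$ and $p(v_x)=x$. Its relation is the reflexive and transitive
closure of
\[
u\to v_a,\quad u\to v_b,\quad u'\to v_a,\quad v_a\to v_c,\quad v_b\to v_c,
\quad v_c\to v_\bullet\to v_0.
\]
The worlds $u$ and $u'$ are designated, and $u$ is the main one.

For $x=\beta_1\cdots\beta_l$, the model $N_{j,x}$ has the worlds
$0,\dots,l+1$, with the values $\#_j,\beta_1,\dots,\beta_l,c$. World $r$ sees
$r'$ when $r'\le r$, and $l+1$ is designated.

\begin{lemma}
\label{l:refl}
\begin{itemize}
\item[$(i)$] For a term $q$ of sort $P$ or $P^\op$, either $\bar q=0$
throughout $T$, or $\bar q=p$ in all test models, or $\bar q=\Diamond p$ in
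all test models. If $q$ takes the value $a$ or $b$ in $T$, then the second
case holds.
\item[$(ii)$] A term of sort $S_i$ that is not constantly $\s{under}$ in $T$
has the form $\Box^k\iota_i(q)$, $k\ge0$.
\item[$(iii)$] If $t$ is of sort $K_s$ or $J_s$, and $U$ contains $\Diamond$,
then $Ut=\s{nil}$ throughout $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Every world of $T$ sees $v_0$, and $v_0$ sees only itself. So if $U$ contains
$\Box$, then $Up=0$ throughout $T$. Otherwise $Up$ is $p$ or $\Diamond p$ in
all preorders. Since $\Diamond p$ takes only the values $c$, $\bullet$, and
$0$ in $T$, part $(i)$ follows from Lemma~\ref{l:normal}.

At $v_0$, all terms of sort $P$ have the value $0$. By induction, those of
sort $S_i$ have the value $\s{under}$ there, and those of sorts $K_s$ and
$J_s$ have the signal $\s{nil}$. These are the greatest value and the
greatest signal, so a diamond spreads them over all of $T$. This gives $(ii)$
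and $(iii)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:undec} for \mv{T} and \mv{S4}]
We verify the six conditions.

(C1) Let $Y^j_\varepsilon$ be the set of worlds that see a world with the
value $\#_j$. Let $Y^j_{x\beta}$ be the set of those that see a world of
$Y^j_x$ with the value $\beta$. Since true is below false, the first bit of
$\kappa_\pi$ is true exactly on $Y^1_{\pi^1}$. If $p$ omits $\#_1$, then all
first bits are false, and so the second bit is true exactly on $Y^2_{\pi^2}$.

If $p$ omits both markers, then all bits are false. We show by induction that
the signal of $y_r$ is $\s{tok}$ where $\sigma_a=\sigma_b=\s{yes}$, and is
$\s{nil}$ elsewhere. The signal of $k_r$ is never $\s{err}$, and it is at
most $\s{ack}$ where $p=a$. So that of $\Box k_r$ is never $\s{err}$, and it
is not $\s{nil}$ where $\sigma_a=\s{yes}$. Hence the first two rules for
$f_{s_r}$ never apply. If $r>0$ and $\sigma_a=\sigma_b=\s{yes}$ at a world,
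then $k_r$ has the signal $\s{tok}$ there, and by reflexivity so does
$\Box k_r$. The claim follows.

(C2) By reflexivity, any $l$ that is at least the modal depth of $\kappa_\pi$
will do.

(C3) If $\delta(\ell)$ takes the value $\s{mid}$ in $T$, then $\bar\ell$ is
$p$ or $\Diamond p$. Thus $\delta(\ell)$ is $\s{low}$ at $v_0$ and $\s{high}$
at $v_\bullet$. These two worlds see no others, and all others see both.

(C4) The terms $p$, $0$, and $\Box q$ of sort $P$ have the value $0$ at $u$.
So a shortest good term has the form $h(\ell,\mu_a,\mu_b,\dots)$, and $\mu_i$
is $\s{yes}$ or $\s{no}$ at all designated worlds. By Lemma~\ref{l:refl},
$\mu_i=\Box^k\iota_i(q)$, where $\bar q=p$ in all test models or
$\bar q=\Diamond p$ in all of them.

Suppose that $\bar q=\Diamond p$. At each designated world, $q$ is then $c$
or $c'$. The value $c'$ would give $\mu_i=\s{over}$ there, by reflexivity. So
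$q$ is a shorter good term, which is impossible. Therefore $\bar q=p$. Then
$\iota_i(q)$ is $\s{under}$ at $u$, whence $k\ge1$. It is $\s{yes}$ at $v_i$,
whence $\mu_i(u)\le\s{yes}$. Thus $\mu_i(u)=\s{yes}$.

(C5) By the types of the operations, there is a path $\pi$, with states
$s_0,\dots,s_t=s$ and transitions $\tau_1,\dots,\tau_t$, such that
\[
k_0=g_0(q_0),\quad y_r=f_{s_r}(U_rk_r,\mu^r_a,\mu^r_b),\quad
k_{r+1}=g_{\tau_{r+1}}(U'_ry_r,q_{r+1}),\quad \kappa=U'_ty_t
\]
for some terms $q_r,\mu^r_a,\mu^r_b$ and strings $U_r,U'_r$.

We first use the world $u$. By Lemma~\ref{l:refl}, a term of sort $S_i$ can
be $\s{yes}$ only at worlds that see $v_i$. Only $u$ sees both $v_a$ and
$v_b$, and only $u$ sees $u$. Hence the signal $\s{tok}$ can occur only at
$u$. It is created only by $f_{s_0}$, and $s_r\ne s_0$ for $r>0$. Since
$\kappa(u)=\s{tok}$, all $y_r$ and all $U'_ry_r$ are $\s{tok}$ at $u$. In
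particular, $\mu^r_a(u)=\s{yes}$ and $(U_rk_r)(u)\ne\s{nil}$. By
Lemma~\ref{l:refl}$(iii)$, all $U_r$ and $U'_r$ consist of boxes. Moreover,
$\mu^r_a=\Box^k\iota_a(q)$ with $\bar q=p$ and $k\ge1$. This implies that
$\mu^r_a(u')=\s{yes}$ as well.

We now use the world $u'$. A signal $\s{err}$ at $u'$ is preserved by $\Box$,
$f_s$, and $g_\tau$. Since $\kappa(u')\ne\s{err}$, no $y_r$ is $\s{err}$ at
$u'$. As $\mu^r_a(u')=\s{yes}$, the signal $(U_rk_r)(u')$ is neither
$\s{err}$ nor $\s{nil}$. It is not $\s{tok}$ either, so it is $\s{ack}$. The
operations $f_s$ never produce $\s{ack}$, so $k_r$ is $\s{ack}$ only where
$q_r=a$. By Lemma~\ref{l:refl}$(i)$, $\bar q_r=p$ in all test models. Since
$p(u')\ne a$, the string $U_r$ is not empty.

Finally, consider $N_{j,x}$. It is a preorder, so $U_r$ acts as one box. The
pair of bits of $y_r$ is therefore that of $\Box k_r$, and the further boxes
in $U'_r$ do not change it. The bits do not depend on the signals, nor on the
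difference between $c$ and $c'$. By induction on $r$, the terms $\kappa$ and
$\kappa_\pi$ have the same bits throughout $N_{j,x}$.

(C6) Let $x$ and $y$ be the words $\pi^j$ and $\varpi^j$, named so that
$|x|\le|y|$. The designated world of $N_{j,x}$ is in $Y^j_x$. Adjacent
letters of $y$ are different, so if this world were in $Y^j_y$, then $y$
would be a subsequence of $x$. This is impossible, because $y\ne x$.
\end{proof}

\section{Symmetric models and the proof of Theorem~\ref{t:undec} for \mv{B}}
\label{s:sym}

Here a world need not see itself. The signal $\s{tok}$ will instead travel
back and forth between worlds with the values $a$ and $b$. The signals are
ordered by
\[
\s{pin}<\s{tok}<\s{idle}<\s{nil}\quad\text{in }K_s,\qquad
\s{nil}<\s{tok}<\s{idle}<\s{pin}\quad\text{in }J_s.
\]
There is no signal $\s{err}$. With $\tau$ a transition from $s$ to $s'$, the
operations have the types
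\[
g_0:P\to K_{s_0},\qquad f_s:K_s\to J_s,\qquad g_\tau:J_s\times P\to K_{s'}.
\]
\begin{itemize}
\item The signal of $g_0(x)$ is $\s{tok}$ if $x=a$, $\s{idle}$ if $x=b$,
$\s{pin}$ if $x=e$, and $\s{nil}$ otherwise.
\item The operation $f_s$ copies the signal. We omit its subscript.
\item The signal of $g_\tau(k,x)$ is $\s{tok}$ if $k$ has the signal
$\s{tok}$ and $x$ is the colour of $s'$. It is $\s{idle}$ in the other cases
with $x\in\{a,b\}$. It is $\s{pin}$ if $x=e$, and $\s{nil}$ for all remaining
$x$.
\end{itemize}
For a path $\pi$ with the transitions $\tau_1,\dots,\tau_t$, put
\[
k_0=g_0(p),\qquad k_{r+1}=g_{\tau_{r+1}}(\Box f(\Box k_r),p),\qquad
\kappa_\pi=\Box k_t.
\]
We write $i_r$ for the colour of the state reached after $r$ transitions.
Thus $i_0=a$ and $i_{r+1}\ne i_r$.

Let $Q=\{0,a,b,c,d,e\}$, and let $\sqsubseteq$ be the order of $P$ on $Q$,
except that $a$ and $b$ are incomparable. The model $T$ has worlds $v_x$ and
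$w_x$ for $x\in Q$, with $p(v_x)=x$ and $p(w_x)=0$. The worlds $v_x$ and
$w_y$ see each other when $x\sqsubseteq y$, and there are no other related
pairs. The only designated world is $w_c$.

For $x=\beta_1\cdots\beta_l$, the model $N_{j,x}$ has worlds
$z_0,\dots,z_{l+1}$ with the values $\#_j,\beta_1,\dots,\beta_l,c$. For each
$r\le l$ it has two more worlds, both with the value $0$. One is adjacent to
$z_r$ only, and the other to $z_r$ and $z_{r+1}$. The relation is adjacency.
The world between $z_l$ and $z_{l+1}$ is designated.

In a serial symmetric model, every function $F$ from worlds to a finite chain
satisfies
\begin{equation}
\label{e:adj}
\Diamond\Box F\le F\le\Box\Diamond F,\qquad
\Box\Diamond\Box F=\Box F,\qquad \Diamond\Box\Diamond F=\Diamond F.
\end{equation}
The inequalities follow from symmetry, and the equalities follow from them by
monotonicity.

The model $T$ has a \emph{$v$-side} and a \emph{$w$-side}, and we identify
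each of them with $Q$. A modality turns a function on one side into a
function on the other. When a term is evaluated at $w_c$, each occurrence of
a subterm matters on just one side, determined by the parity of its modal
depth. We call this \emph{its side}.

A function $F$ from one side to a finite chain is \emph{pinned} if $F(0)$ and
$F(e)$ are the two ends of the chain. If $F(0)$ is the greatest element, a
string $U$ is \emph{proper} for $F$ if it uses $\Box$ for each passage to the
$w$-side and $\Diamond$ for each passage to the $v$-side. If $F(0)$ is the
least element, the two modalities are interchanged. Proper strings alternate,
so by~\eqref{e:adj} each is equivalent, in all serial symmetric models, to a
proper string of length at most two.

\begin{lemma}
\label{l:pin}
Let $F$ be pinned.
\begin{itemize}
\item[$(i)$] If $U$ is proper for $F$, then $UF$ and $F$ agree at $0$ and at
$e$. Otherwise $UF$ is constant, with the value $F(0)$ or $F(e)$.
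\item[$(ii)$] If $F$ is on the $v$-side and $U$ is proper and of even length,
then $UF$ and $F$ also agree at $a$ and at $b$.
\end{itemize}
\end{lemma}

\begin{proof}
By duality, assume that $F(0)$ is greatest and $F(e)$ is least.

$(i)$ It suffices to treat one modality. Let $F$ be on the $v$-side. Every
$w_y$ sees $v_0$, so $\Diamond F$ is constantly $F(0)$. As $w_0$ sees only
$v_0$, and $w_e$ sees $v_e$, the function $\Box F$ agrees with $F$ at $0$ and
$e$. Now let $F$ be on the $w$-side. Every $v_x$ sees $w_e$, so $\Box F$ is
constantly $F(e)$. As $v_e$ sees only $w_e$, and $v_0$ sees $w_0$, the
function $\Diamond F$ agrees with $F$ at $0$ and $e$.

$(ii)$ It suffices to treat $U=\Diamond\Box$. For $i\in\{a,b\}$, the world
$w_i$ sees only $v_0$ and $v_i$. Hence
$(\Diamond\Box F)(v_i)\ge(\Box F)(w_i)=F(v_i)$, and~\eqref{e:adj} gives the
reverse inequality.
\end{proof}

\begin{lemma}
\label{l:sym}
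Let $q$ be a term of sort $P$ or $P^\op$. On each side of $T$, the function
$\bar q$ is constantly $0$, constantly $e$, or the identity of $Q$.
\begin{itemize}
\item If it is the identity on the $w$-side, then $\bar q=\Diamond p$ in all
test models.
\item If it is the identity on the $v$-side, then $\bar q=p$ at all worlds
$z_r$ of all $N_{j,x}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:normal}, we may assume that $\bar q=Up$ in all test models.
The function $p$ is $0$ on the $w$-side and is pinned on the $v$-side. So, by
Lemma~\ref{l:pin}, $Up$ is constantly $0$ or $e$ on a given side, unless $U$
is a proper string leading there from the $v$-side.

Such a string is equivalent to $\Diamond$ if it ends on the $w$-side, and to
the empty string or $\Box\Diamond$ otherwise. We have $(\Diamond p)(w_y)=y$
and $(\Box\Diamond p)(v_x)=x$. In $N_{j,x}$, each $z_r$ sees a world at which
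$\Diamond p$ equals $p(z_r)$. By~\eqref{e:adj}, $\Box\Diamond p=p$ at $z_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:undec} for \mv{B}]
Again we verify the six conditions.

(C1) Let $Y^j_\varepsilon$ be the set of worlds that see a world with the
value $\#_j$. Let $Y^j_{x\beta}$ be the set of those that see a world which
has the value $\beta$ and sees a world of $Y^j_x$. As in
Section~\ref{s:refl}, the first bit of $\kappa_\pi$ is true exactly on
$Y^1_{\pi^1}$. If $p$ omits $\#_1$, the second is true exactly on
$Y^2_{\pi^2}$.

Suppose that $p$ omits both markers, so that only signals matter. Call a
world \emph{active} if $\sigma_a=\sigma_b=\s{yes}$ there. An active world
sees the values $a$ and $b$, but not $e$. We show by induction that $k_r$ is
$\s{tok}$ at each world that has the value $i_r$ and is adjacent to an active
world. This implies that $\Box k_r$ is $\s{tok}$ at all active worlds, as
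required.

The case $r=0$ is clear. Let $v$ have the value $i_{r+1}$ and be adjacent to
an active world. Then $k_r(v)$ is $\s{tok}$ or $\s{idle}$. By symmetry,
$\Box k_r$ is not $\s{nil}$ at any neighbour of $v$, and it is $\s{tok}$ at
the active one. By the order of the signals in $J_s$, the term
$\Box f(\Box k_r)$ is $\s{tok}$ at $v$. Hence so is $k_{r+1}$.

(C2) Each occurrence of $p$ in $\kappa_\pi$ lies under an odd number of
boxes. By symmetry, a walk of positive length can be made two steps longer
without changing its ends.

(C3) Suppose that a world sees a world with $\bar\ell=c$. By
Lemma~\ref{l:sym}, $\bar\ell$ is the identity on the side of the latter
world, which is therefore $v_c$ or $w_c$. A world that sees $v_c$ also sees
$v_0$ and $v_a$. A world that sees $w_c$ also sees $w_d$ and $w_e$. Finally,
$\delta(0)=\delta(d)=\s{low}$ and $\delta(a)=\delta(e)=\s{high}$.

(C4) By Lemma~\ref{l:sym}, the terms $p$, $0$, and $\Box q$ of sort $P$ have
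the value $0$ or $e$ at $w_c$. So a shortest good term has the form
$h(\ell,\mu_a,\mu_b,\dots)$, and $\mu_i=U\iota_i(q)$ is $\s{yes}$ or $\s{no}$
at all designated worlds. Then $\bar q$ is not constantly $0$ or $e$ on its
side, so it is the identity there. Thus $F=\iota_i(q)$ is pinned on its side,
with $F(0)$ greatest. By Lemma~\ref{l:pin}$(i)$, $U$ is proper.

Suppose that the side of $q$ is the $w$-side. Then $\bar q=\Diamond p$ in all
test models, and $U$ is empty or equivalent to $\Box\Diamond$. Each
designated world $w$ sees a world $v$ with $(\Diamond F)(v)=F(w)$. In
$N_{j,x}$ take $z_{l+1}$, which sees only $w$. In $T$ take $v_c$, which sees
only $w_c$, $w_d$, and $w_e$, where $F(w_d)=F(w_e)=\s{over}$.
By~\eqref{e:adj}, it follows that $\mu_i=F$ at all designated worlds. So $F$
is not $\s{over}$ at these worlds, and $q$ is $c$ rather than $c'$ there.
Thus $q$ is a shorter good term, which is impossible.

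Hence the side of $q$ is the $v$-side, and $U$ is equivalent to $\Box$. Then
$\mu_i(w_c)\le F(v_i)=\s{yes}$, and so $\mu_i(w_c)=\s{yes}$.

(C5) By the types of the operations, there is a path $\pi$ ending in $s$,
with transitions $\tau_1,\dots,\tau_t$, such that
\[
k_0=g_0(q_0),\qquad k_{r+1}=g_{\tau_{r+1}}(U'_rf(U_rk_r),q_{r+1}),\qquad
\kappa=U_tk_t.
\]
Only $g_0$ creates $\s{tok}$, and $\kappa(w_c)=\s{tok}$. So every subterm on
the way from $k_0$ to $\kappa$ takes the signal $\s{tok}$ on its side. In
particular, $q_r$ takes the value $i_r$ on its side, and so $\bar q_r$ is the
identity there. It follows that, on its side, $k_r$ is
\[
\s{tok}\text{ at }i_r,\qquad \s{idle}\text{ at the other colour},\qquad
\s{pin}\text{ at }e,\qquad \s{nil}\text{ at }0,c,d.
\]

We claim that the side of $k_r$ is the $v$-side. Suppose not. The neighbours
of $w_{i_r}$ all see $w_c$ and $w_e$, which carry $\s{nil}$ and $\s{pin}$.
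These are the two ends of the chain of signals in both orders. So a modality
applied to $k_r$, or to $f(k_r)$, leaves no $\s{tok}$ on the $v$-side. Hence
$U_r$ is empty, and so is $U'_r$ if $r<t$. For $r=t$, this gives
$\kappa(w_c)=\s{nil}$. For $r<t$, the first argument of $g_{\tau_{r+1}}$ is
$\s{idle}$ at $i_{r+1}$, so $k_{r+1}$ is not $\s{tok}$ there. Both are
contradictions, and the claim follows.

Each $k_r$ is pinned, with the greatest signal at $0$. By
Lemma~\ref{l:pin}$(i)$, $U_r$ is proper. For $r<t$, the function $f(U_rk_r)$
is then pinned, with the least signal at $0$, and $U'_r$ is proper for it.
Since $k_r$ and $k_{r+1}$ are on the same side, the lengths of $U_r$ and
$U'_r$ have the same parity. If both were even, then by
Lemma~\ref{l:pin}$(ii)$ the first argument of $g_{\tau_{r+1}}$ would again be
$\s{idle}$ at $i_{r+1}$. So both are odd. The length of $U_t$ is odd too,
because $\kappa$ is on the $w$-side. By the definition of proper strings
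and~\eqref{e:adj}, all $U_r$ and $U'_r$ are equivalent to $\Box$.

Thus, in $N_{j,x}$, the term $\kappa$ differs from $\kappa_\pi$ only in
having the terms $q_r$ in place of $p$. In the evaluation at the designated
world, these terms matter only at $z_0,\dots,z_{l+1}$. There $\bar q_r=p$, by
Lemma~\ref{l:sym}. Since $g_0$ and $g_\tau$ do not distinguish $c$ from $c'$,
the terms $\kappa$ and $\kappa_\pi$ agree at the designated world.

(C6) Let $x$ and $y$ be the words $\pi^j$ and $\varpi^j$, named so that
$l=|x|\ge|y|$. The designated world of $N_{j,x}$ is in $Y^j_x$. If it were in
$Y^j_y$, there would be a walk of $2|y|$ steps from $z_0$ to $z_l$ or
$z_{l+1}$ that reads $y$ at its even steps. As $|y|\le l$, this could only be
the direct walk to $z_l$. That walk reads $x$, and $x\ne y$.
\end{proof}

\end{document}
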